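\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools,booktabs,cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\RLDP}{\mathrm{RLDP}}
\allowdisplaybreaks

\begin{document}
\title{Sharp $\chi^2$-Bounds on the Contraction of $f_\alpha$-Divergence and on Privacy Amplification at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the contraction coefficient of $f_\alpha$-divergence depends on the order $\alpha$. This coefficient controls how much an arbitrary channel amplifies R\'enyi local differential privacy. For $\alpha>2$, it is known to lie between the contraction coefficients of $\chi^2$-divergence and of total variation, whose ratio is unbounded. We show that for every channel and every order, it is at most $c_\infty$ times the $\chi^2$-coefficient, where the constant $c_\infty\in(1.315,4/3)$ is explicit and optimal. The proof gives a one-parameter formula for the coefficient and for its limit as $\alpha\to\infty$. It also determines the joint range of the $f_\alpha$- and $\chi^2$-coefficients, all of which is attained by $2\times2$ channels. As an application, every channel amplifies R\'enyi privacy, at all orders simultaneously, at least as well as an erasure channel whose survival probability is at most $4/3$ times the $\chi^2$-coefficient.
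\end{abstract}

\section{Introduction}

Post-processing never weakens a \emph{local differential privacy} (LDP) guarantee, and noisy post-processing often strengthens it. Grosse, Saeidian, Oechtering and Skoglund \cite{GSOS} study this gain for \emph{arbitrary} channels, which may have zero entries and hence no LDP guarantee of their own. They measure privacy by the R\'enyi-divergence $D_\alpha$ of order $\alpha>1$, and they analyze it through the \emph{$f_\alpha$-divergence} $D_{f_\alpha}=e^{(\alpha-1)D_\alpha}-1$. This change of scale matters. The contraction coefficient of $D_\alpha$ equals one as soon as two rows of the channel have different supports \cite[Thm.~9]{VEG}. The contraction coefficient $\eta_{f_\alpha}$ of $D_{f_\alpha}$ is below one whenever every two rows overlap.

The bounds in \cite{GSOS} pass through the total variation distance. They combine a Pinsker-type inequality at the input, the coefficient $\eta_{\TV}$ across the channel, and a reverse Pinsker inequality at the output. The authors observe that both Pinsker-type inequalities become tight as $\alpha$ grows. This suggests a question: \emph{is the contraction of $f_\alpha$-divergence at large orders governed by total variation?} The general theory gives
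\begin{equation}\label{eq:sandwich}
  \eta_{\chi^2}\le\eta_{f_\alpha}\le\eta_{\TV},
\end{equation}
with equality on the left for $\alpha\le2$. The two ends can be far apart. For a bit observed in binomial noise with $n$ trials, they are of order $1/n$ and $1/\sqrt n$. Since privacy accounting often uses large orders \cite{Mironov}, one would like to know where in this interval $\eta_{f_\alpha}$ ends up.

We show that it stays near the lower end. For every channel and every $\alpha>1$,
\begin{equation}\label{eq:headline}
  \eta_{f_\alpha}\le\tfrac43\,\eta_{\chi^2}
  \quad\text{and}\quad
  1-\eta_{f_\alpha}\ge\tfrac34\,(1-\eta_{\chi^2}).
\end{equation}
We also determine the best constants in both inequalities.

\subsection{Contributions}

\begin{itemize}
\item In Section~\ref{sec:formula}, we give a one-parameter formula for $\eta_{f_\alpha}$ when $\alpha\ge2$. It shows that $\eta_{f_\alpha}$ is non-decreasing in $\alpha$ and identifies the limit. The limit equals $\eta_{\TV}$ only if $\eta_{\chi^2}$ already does.
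\item In Section~\ref{sec:range}, we determine the joint range of $(\eta_{\chi^2},\eta_{f_\alpha})$. For every channel, there is a $2\times2$ channel with the same two coefficients.
\item In Section~\ref{sec:constants}, we prove our main result, which is \eqref{eq:headline} with the optimal constants for each order and for all orders together.
\item In Section~\ref{sec:privacy}, we show that $\eta_{\chi^2}$ determines a channel's worst-case amplification factor for R\'enyi-LDP up to a factor $4/3$. The bound extends to product channels with dependent inputs and to block-diagonal channels.
\end{itemize}

\subsection{Related Work}

The bounds \eqref{eq:sandwich} are classical; see \cite{CIRRSZ,Raginsky,PW}. Choi, Ruskai and Seneta \cite{CRS} prove $\eta_f=\eta_{\chi^2}$ for operator convex $f$, and $f_\alpha$ is not operator convex for $\alpha>2$. Other upper bounds in terms of $\chi^2$-contraction \cite{Raginsky,MZ,GZB} fix a reference distribution, and their constants degenerate as its smallest probability tends to zero. Ordentlich and Polyanskiy \cite{OP} reduce every $\eta_f$ to binary \emph{inputs}. We use their result, and add a reduction to binary \emph{outputs} for the joint range.

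The closest work is that of Vandenbroucque, Esposito and Gastpar \cite{VEG}, which extends \cite{JEG}. It concerns the contraction coefficient $\eta_\alpha$ of $D_\alpha$ itself. They show that $\eta_\alpha$ is non-decreasing in $\alpha$, and that one of the two inputs may be taken to be a point mass if $\alpha\ge2$. Theorem~\ref{thm:formula} and Proposition~\ref{prop:monotone} below are analogues for $\eta_{f_\alpha}$, which we prove by a mixture representation. They also show $\eta_{f_\alpha}\le\eta_\alpha$. This does not lead to \eqref{eq:headline}, because $\eta_\alpha=1$ for channels without an LDP guarantee, and $\eta_\infty\ge\eta_{\TV}$ for all channels. To our knowledge, no bound on $\eta_{f_\alpha}/\eta_{\chi^2}$ that is uniform in the order has appeared before.

Privacy amplification by post-processing under mixing conditions, including Dobrushin's, is studied in \cite{BBGG}. Joint ranges of pairs of $f$-\emph{divergences} are characterized in \cite{HV} and used in \cite{GSOS}. Here we ask the corresponding question for their contraction coefficients.

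\section{Preliminaries}

All alphabets are finite, and $\log$ is the natural logarithm. We abbreviate a channel $P_{Y|X}$ by $K$ and its rows $P_{Y|X=x}$ by $K_x$. The output distribution for the input $P$ is $K\circ P$, and $\delta_x$ is the point mass at $x$. The \emph{erasure channel} $\mathsf E_p$ returns its input with probability $p$ and an erasure symbol otherwise.

\subsection{R\'enyi-divergence and $f_\alpha$-divergence}

For convex $f$ with $f(1)=0$ and $P\ll Q$, let $D_f(P\|Q)=\E_Q[f(dP/dQ)]$.

\begin{definition}[$f_\alpha$-divergence]
For $\alpha>1$, let $f_\alpha(z)=z^\alpha-1$. Then
\begin{align*}
  D_{f_\alpha}(P\|Q)&=\sum_{x:\,Q(x)>0}P(x)^\alpha Q(x)^{1-\alpha}-1,\\
  D_\alpha(P\|Q)&=\frac1{\alpha-1}\log\bigl(1+D_{f_\alpha}(P\|Q)\bigr).
\end{align*}
The $f_2$-divergence is the $\chi^2$-divergence.
\end{definition}

To compare different orders, we use Euler's beta integral in its ``Feynman parameter'' form. For $u,v,p,q>0$ and $\xi\sim\mathrm{Beta}(p,q)$,
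\begin{equation}\label{eq:beta}
  u^{-p}v^{-q}=\E\bigl[(\xi u+(1-\xi)v)^{-p-q}\bigr].
\end{equation}

\subsection{Strong Data Processing Inequalities}

The \emph{contraction coefficient} of $K$ is
\[
  \eta_f(K)\coloneqq\sup_{0<D_f(P\|Q)<\infty}
  \frac{D_f(K\circ P\|K\circ Q)}{D_f(P\|Q)}.
\]
We use three known results.
\begin{itemize}
\item[(A)] $\eta_f(K)\le\eta_{\TV}(K)=\max_{x,x'}\TV(K_x\|K_{x'})$ for every $f$ \cite[Thm.~4.1]{CIRRSZ}.
\item[(B)] $\eta_f(K)=\eta_{\chi^2}(K)$ for every nonlinear operator convex $f$ \cite[Thm.~1]{CRS}. This includes $f_\alpha$ for $1<\alpha\le2$.
\item[(C)] The supremum defining $\eta_f(K)$ may be restricted to $P,Q$ supported on two common points \cite[Thm.~2]{OP}.
\end{itemize}
By (B), it remains to treat $\alpha\ge2$. Note also that $\mathsf E_p$ multiplies every $f$-divergence by $p$, so that
\begin{equation}\label{eq:erasure}
  \eta_f(\mathsf E_p\circ K)=p\,\eta_f(K).
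\end{equation}

\section{An Exact Formula for $\eta_{f_\alpha}$}\label{sec:formula}

At total variation distance $t\ge1/\alpha$, the Pinsker-type inequality of \cite{GSOS} is attained by the pair
\begin{equation}\label{eq:pair}
  P=\delta_x,\qquad Q=(1-t)\delta_x+t\delta_{x'},
\end{equation}
for which $D_{f_\alpha}(P\|Q)=(1-t)^{1-\alpha}-1$. We first show that these pairs, with $t\in(0,1)$, also determine the contraction of every channel.

For inputs $x,x'$, define the likelihood ratio
\[
  L_{x,x'}\coloneqq\frac{K_{x'}(Y)}{K_x(Y)},\qquad Y\sim K_x.
\]
It satisfies $L_{x,x'}\ge0$ and $\E[L_{x,x'}]\le1$. For $s>0$ and $\ell\ge0$, let
\[
  \phi_{\alpha,s}(\ell)\coloneqq\Bigl(1+\frac{s\ell}{\alpha-1}\Bigr)^{1-\alpha},
  \qquad \phi_{\infty,s}(\ell)\coloneqq e^{-s\ell}.
\]
These functions are positive, strictly decreasing and strictly convex. They have value $1$ and slope $-s$ at $\ell=0$. Finally, let
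\[
  T_{\alpha,s}(L)\coloneqq
  \frac{\E[\phi_{\alpha,s}(L)]-\phi_{\alpha,s}(1)}{1-\phi_{\alpha,s}(1)}.
\]

\begin{theorem}\label{thm:formula}
For every channel $K$ and $2\le\alpha<\infty$,
\begin{align}
  \eta_{f_\alpha}(K)
  &=\max_{x,x'}\sup_{0<t<1}
  \frac{D_{f_\alpha}(K_x\|(1-t)K_x+tK_{x'})}{(1-t)^{1-\alpha}-1}\label{eq:formula1}\\
  &=\max_{x,x'}\,\sup_{s>0}\,T_{\alpha,s}(L_{x,x'}).\label{eq:formula2}
\end{align}
\end{theorem}
\begin{IEEEproof}
We prove \eqref{eq:formula1} in Appendix~\ref{app:formula}, by writing the contraction inequality for any binary pair as a mixture of the inequalities for the pairs \eqref{eq:pair}. For \eqref{eq:formula2}, put $s=(\alpha-1)t/(1-t)$ and $\phi=\phi_{\alpha,s}$. The denominator in \eqref{eq:formula1} is then $1/\phi(1)-1$, and the numerator is $\E[\phi(L_{x,x'})]/\phi(1)-1$.
\end{IEEEproof}

\subsection{The Limit of Large Orders}

We \emph{define} $\eta_{f_\infty}(K)$ as the expression \eqref{eq:formula2} with $\alpha=\infty$. It is computed from the Laplace transforms of the likelihood ratios.

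\begin{proposition}\label{prop:monotone}
The map $\alpha\mapsto\eta_{f_\alpha}(K)$ is non-decreasing on $[2,\infty]$, and $\eta_{f_\alpha}(K)\to\eta_{f_\infty}(K)$ as $\alpha\to\infty$.
\end{proposition}
\begin{IEEEproof}
Let $2\le\alpha<\alpha'\le\infty$ and $s>0$. There is a random variable $S>0$ with $\phi_{\alpha,s}(\ell)=\E[\phi_{\alpha',S}(\ell)]$ for all $\ell$. For $\alpha'<\infty$, this is \eqref{eq:beta} with $u=1+s\ell/(\alpha-1)$, $v=1$, $p=\alpha-1$ and $q=\alpha'-\alpha$. For $\alpha'=\infty$, take $S$ gamma distributed with shape $\alpha-1$ and mean $s$.

The inequality $T_{\alpha',s'}(L)\le\eta$ is equivalent to
\[
  \E[\phi_{\alpha',s'}(L)]\le\eta+(1-\eta)\phi_{\alpha',s'}(1).
\]
If it holds for all $s'$, then averaging over $s'=S$ gives $T_{\alpha,s}(L)\le\eta$. This proves monotonicity. The limit follows from monotonicity, since $T_{\alpha,s}(L)\to T_{\infty,s}(L)$ for each $s$.
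\end{IEEEproof}

In particular, \eqref{eq:sandwich} and \eqref{eq:erasure} also hold for $\eta_{f_\infty}$.

\begin{proposition}
We have $\eta_{f_\infty}(K)=\eta_{\TV}(K)$ if and only if $\eta_{\chi^2}(K)=\eta_{\TV}(K)$.
\end{proposition}
\begin{IEEEproof}
The ``if'' part follows from \eqref{eq:sandwich}. Suppose that $\eta_{f_\infty}(K)=\eta_{\TV}(K)$, and let $L=L_{x,x'}$ attain the maximum defining $\eta_{f_\infty}(K)$. For every order, $T_{\alpha,s}(L)$ tends to $1-\E[L]$ as $s\to0$ and to $\Pr(L=0)$ as $s\to\infty$. If $\sup_sT_{\infty,s}(L)$ equals one of these limits, then $\eta_{\chi^2}(K)\ge\eta_{\TV}(K)$ and we are done.

Otherwise the supremum is attained at some $s$. We have $(1-e^{-s\ell})/(1-e^{-s})\ge\min\{\ell,1\}$, with equality only for $\ell\in\{0,1\}$. Hence
\[
  T_{\infty,s}(L)\le1-\E[\min\{L,1\}]=\TV(K_x\|K_{x'}).
\]
By assumption equality holds, so $L\in\{0,1\}$ almost surely. Then $T_{\alpha,s}(L)=\Pr(L=0)$ for all orders, including $\alpha=2$.
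\end{IEEEproof}

\begin{example}[$k$-singular channels]
Let each row $K_x$ be uniform on a set $\mathcal Y_x$ of size $k$, as in \cite{GSOS}. Then $L_{x,x'}\in\{0,1\}$, and at every order
\[
  \eta_{f_\alpha}(K)=1-\min_{x,x'}|\mathcal Y_x\cap\mathcal Y_{x'}|/k.
\]
\end{example}

\begin{remark}
The limit $\eta_{f_\infty}(K)$ is the smallest $\eta$ such that
\[
  \E\bigl[e^{\E[g(X)|Y]}\bigr]-1\le\eta\,\bigl(\E\bigl[e^{g(X)}\bigr]-1\bigr)
\]
for all inputs $X\sim Q$ and all $g$ with $\E[g(X)]=0$. To obtain the inequality, apply the definition of $\eta_{f_\alpha}$ to $P=(1+g/\alpha)Q$ and let $\alpha\to\infty$. For optimality, take $Q$ as in \eqref{eq:pair}, $g(x)=s$ and $g(x')=-s(1-t)/t$. Letting $t\to0$ gives $\eta\ge T_{\infty,s}(L_{x,x'})$.
\end{remark}

\section{The Joint Range of $\eta_{\chi^2}$ and $\eta_{f_\alpha}$}\label{sec:range}

Up to the order of its rows, every $2\times2$ channel has the form
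\[
  M_{\omega,\theta}\coloneqq\begin{bmatrix}
    \cos^2\theta&\sin^2\theta\\
    \cos^2(\theta+\omega)&\sin^2(\theta+\omega)
  \end{bmatrix}
\]
with $0\le\omega\le\pi/2$ and $0\le\theta\le\pi/2-\omega$. Here $\cos\omega$ is the Bhattacharyya coefficient $\sum_y\sqrt{K_x(y)K_{x'}(y)}$ of the two rows. We will use the well-known identity
\begin{equation}\label{eq:binarychi}
  \eta_{\chi^2}(M_{\omega,\theta})=\sin^2\omega,
\end{equation}
which is rederived in Step~1 below.

\begin{theorem}[Joint range]\label{thm:range}
Let $\alpha\in[2,\infty]$, and let $K$ be a channel with $\eta_{\chi^2}(K)=\sin^2\omega$. Then there is a $\theta$ such that
\[
  \eta_{f_\alpha}(K)=\eta_{f_\alpha}(M_{\omega,\theta}).
\]
As $K$ ranges over all such channels, the values of $\eta_{f_\alpha}(K)$ form the interval $[\sin^2\omega,\ \max_\theta\eta_{f_\alpha}(M_{\omega,\theta})]$.
\end{theorem}

The proof bounds $\phi_{\alpha,s}$ from above by a rational function that touches it at the two likelihood ratios of a suitable $M_{\omega,\theta}$. Touching majorants are a classical tool for moment problems \cite{KS}. What is specific here is that the pole of the majorant must match the parameter at which $M_{\omega,\theta}$ attains its $\chi^2$-coefficient. We need two lemmas.

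\begin{lemma}\label{lem:continuity}
For fixed alphabets and $\alpha\in[2,\infty]$, the map $K\mapsto\eta_{f_\alpha}(K)$ is continuous.
\end{lemma}
\begin{IEEEproof}
For finite $\alpha$ and fixed $P\ll Q$, the map $K\mapsto D_{f_\alpha}(K\circ P\|K\circ Q)$ is convex. It is also continuous, since the output likelihood ratio is bounded by $\max dP/dQ$. As a supremum of multiples of such maps, $\eta_{f_\alpha}$ is convex and lower semicontinuous, also for $\alpha=\infty$. Given $\tau\in(0,1)$, every $K'$ close enough to $K$ equals $(1-\tau)K+\tau K''$ for some channel $K''$. Convexity then gives $\eta_{f_\alpha}(K')\le\eta_{f_\alpha}(K)+\tau$.
\end{IEEEproof}

\begin{lemma}\label{lem:touch}
Let $\alpha\in(2,\infty]$, $s,\kappa>0$ and $\Psi(\ell)=(\ell+\kappa)\phi_{\alpha,s}(\ell)$. Suppose a polynomial $q$ of degree at most two agrees with $\Psi$ in value and derivative at two points $0<\ell_1<\ell_2$. Then $\Psi\le q$ on $[0,\infty)$.
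\end{lemma}
\begin{IEEEproof}
Write $\phi=\phi_{\alpha,s}$ and $R=\Psi-q$. Then $R'''=(\ell+\kappa)\phi'''+3\phi''$, that is,
\[
  R'''(\ell)=|\phi'''(\ell)|
  \Bigl[\frac{3}{\alpha+1}\Bigl(\ell+\frac{\alpha-1}{s}\Bigr)-\ell-\kappa\Bigr].
\]
For $\alpha=\infty$, the bracket is $3/s-\ell-\kappa$. Since $\alpha>2$, the bracket is strictly decreasing in $\ell$.

By Rolle's theorem, $R'$ has a third zero in $(\ell_1,\ell_2)$, so $R''$ has two zeros $\zeta_1<\zeta_2$ in $(\ell_1,\ell_2)$. Thus $R'''$ changes sign exactly once, from positive to negative, at a point between them. It follows that $R$ is concave on $[0,\zeta_1]$, convex on $[\zeta_1,\zeta_2]$ and concave on $[\zeta_2,\infty)$. Each outer interval contains a point at which $R=R'=0$, so $R\le0$ on both. By convexity, $R\le0$ on the middle interval too.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:range}]
If $\omega=0$, all rows of $K$ coincide and all coefficients vanish. If $\omega=\pi/2$, they all equal one by \eqref{eq:sandwich}. The same holds for $M_{\omega,\theta}$, so we assume $0<\omega<\pi/2$.

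\emph{Step 1: The $\chi^2$-constraint.} For $\kappa>0$,
\begin{equation}\label{eq:T2}
  1-T_{2,1/\kappa}(L)=(1+\kappa)\,\E\Bigl[\frac{L}{L+\kappa}\Bigr].
\end{equation}
By Theorem~\ref{thm:formula}, every likelihood ratio $L=L_{x,x'}$ of $K$ therefore satisfies
\begin{equation}\label{eq:constraint}
  \E\Bigl[\frac{L}{L+\kappa}\Bigr]\ge\frac{\cos^2\omega}{1+\kappa}
  \quad\text{for all }\kappa>0.
\end{equation}
For $0<\theta<\pi/2-\omega$, let $L_\theta$ be the likelihood ratio of the second row of $M_{\omega,\theta}$ to the first. It takes the values
\[
  \ell_1=\frac{\cos^2(\theta+\omega)}{\cos^2\theta}<1<
  \ell_2=\frac{\sin^2(\theta+\omega)}{\sin^2\theta},
\]
and $\E[L_\theta]=1$, $\E[\sqrt{L_\theta}]=\cos\omega$. By the Cauchy--Schwarz inequality, $L_\theta$ satisfies \eqref{eq:constraint}. So does the likelihood ratio with the rows exchanged.

Equality holds for $L_\theta$ at $\kappa_\theta\coloneqq\sqrt{\ell_1\ell_2}$. Indeed,
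\[
  \frac{L_\theta}{L_\theta+\kappa_\theta}=\frac{\sqrt{L_\theta}}{\sqrt{\ell_1}+\sqrt{\ell_2}},
\]
and taking expectations in $(\sqrt{L_\theta}-\sqrt{\ell_1})(\sqrt{L_\theta}-\sqrt{\ell_2})=0$ gives $1+\kappa_\theta=(\sqrt{\ell_1}+\sqrt{\ell_2})\cos\omega$. This proves \eqref{eq:binarychi}, where the endpoint values of $\theta$ follow from Lemma~\ref{lem:continuity}. It also settles the case $\alpha=2$, so let $\alpha>2$.

\emph{Step 2: The choice of $\theta$.} Fix $s>0$. Let $\phi=\phi_{\alpha,s}$, $\Psi(\ell)=(\ell+\kappa_\theta)\phi(\ell)$ and
\[
  \Delta(\theta)\coloneqq\Psi'(\ell_1)+\Psi'(\ell_2)
  -2\,\frac{\Psi(\ell_2)-\Psi(\ell_1)}{\ell_2-\ell_1}.
\]
The cubic that agrees with $\Psi$ in value and derivative at $\ell_1$ and $\ell_2$ has leading coefficient $\Delta(\theta)/(\ell_2-\ell_1)^2$. We claim that $\Delta$ has a zero.

As $\theta\to\pi/2-\omega$, we have $\ell_1\to0$, $\kappa_\theta\to0$ and $\ell_2\to\bar\ell\coloneqq1/\cos^2\omega$. Hence
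\[
  \Delta(\theta)\to\phi(0)-\phi(\bar\ell)+\bar\ell\,\phi'(\bar\ell),
\]
which is positive by strict convexity. As $\theta\to0$, we have $\ell_1\to\cos^2\omega$, $\kappa_\theta\to\infty$ and $\kappa_\theta/\ell_2\to0$. Using $0<\phi\le1$ and $\phi'<0$,
\[
  \Delta(\theta)\le2+(\ell_1+\kappa_\theta)\phi'(\ell_1)
  +2\,\frac{\ell_1+\kappa_\theta}{\ell_2-\ell_1}\to-\infty.
\]
The claim follows by continuity. Fix a zero $\theta$, and let $\kappa=\kappa_\theta$.

\emph{Step 3: The majorant.} The interpolating polynomial $q$ now has degree at most two. By Lemma~\ref{lem:touch}, for all $\ell\ge0$,
\[
  \phi(\ell)\le r(\ell)\coloneqq\frac{q(\ell)}{\ell+\kappa}
  =a_0+a_1\ell-a_2\frac{\ell}{\ell+\kappa},
\]
for some real $a_0,a_1,a_2$. The functions $r$ and $\phi$ agree in value and derivative at $\ell_1$ and $\ell_2$. We have $a_1\ge0$ because $r\ge0$ on $[0,\infty)$, and $a_2>0$ because $r'(\ell_1)<r'(\ell_2)$. For every $L=L_{x,x'}$, the bounds $\E[L]\le1$ and \eqref{eq:constraint} thus give
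\begin{align*}
  \E[\phi(L)]\le\E[r(L)]
  &\le a_0+a_1-a_2\frac{\cos^2\omega}{1+\kappa}\\
  &=\E[r(L_\theta)]=\E[\phi(L_\theta)].
\end{align*}
Hence $T_{\alpha,s}(L)\le T_{\alpha,s}(L_\theta)\le\eta_{f_\alpha}(M_{\omega,\theta})$.

\emph{Step 4: Conclusion.} Since $s$, $x$ and $x'$ were arbitrary,
\[
  \sin^2\omega\le\eta_{f_\alpha}(K)\le\sup_\theta\eta_{f_\alpha}(M_{\omega,\theta}).
\]
The channel $M_{\omega,0}$ has $\eta_{\TV}=\sin^2\omega$, so $\eta_{f_\alpha}(M_{\omega,0})=\sin^2\omega$ by \eqref{eq:sandwich}. By Lemma~\ref{lem:continuity}, the supremum is attained, and so is every value in between.
\end{IEEEproof}

\section{Strong Data Processing with Sharp Constants}\label{sec:constants}

For $\alpha\in[2,\infty]$ and $s>0$, write $\phi=\phi_{\alpha,s}$ and
\[
  b_{\alpha,s}(\ell)\coloneqq
  \frac{\phi(\ell)-\phi(1)-\phi'(1)(\ell-1)}{1-\phi(1)}\ge0.
\]
If $\E[L]=1$, then $T_{\alpha,s}(L)=\E[b_{\alpha,s}(L)]$. Define
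\begin{align*}
  c_\alpha&\coloneqq\sup_{s>0}\ \sup_{\ell>0,\,\ell\ne1}
  \frac{b_{\alpha,s}(\ell)}{(1-\sqrt\ell)^2},\\
  d_\alpha&\coloneqq\sup_{s>0}\Bigl(1+\frac1s\Bigr)\bigl(1-\phi_{\alpha,s}(1)\bigr).
\end{align*}
In particular,
\begin{align}
  c_\infty&=\sup_{s,\ell}
  \frac{e^{s(1-\ell)}-1-s(1-\ell)}{(e^s-1)(1-\sqrt\ell)^2},\label{eq:cinf}\\
  d_\infty&=\sup_{s}\,(1+1/s)(1-e^{-s}).\label{eq:dinf}
\end{align}

\begin{theorem}[Sharp comparison with $\chi^2$]\label{thm:main}
For every channel $K$ and every $\alpha\in[2,\infty]$,
\begin{align}
  \eta_{f_\alpha}(K)&\le c_\alpha\,\eta_{\chi^2}(K),\label{eq:main1}\\
  1-\eta_{\chi^2}(K)&\le d_\alpha\,\bigl(1-\eta_{f_\alpha}(K)\bigr).\label{eq:main2}
\end{align}
Neither constant can be decreased. Both are non-decreasing in $\alpha$, with limits $c_\infty$ and $d_\infty$, and
\begin{equation}\label{eq:numbers}
  1.315<c_\infty<\tfrac43,\qquad 1.298<d_\infty<\tfrac43.
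\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Proof of \eqref{eq:main1}.} If $M_{\omega,\theta}$ has positive entries, both likelihood ratios between its rows satisfy $\E[L]=1$ and $\E[\sqrt L]=\cos\omega$. Therefore
\[
  T_{\alpha,s}(L)\le c_\alpha\,\E[(1-\sqrt L)^2]=2c_\alpha(1-\cos\omega).
\]
By Lemma~\ref{lem:continuity} and Theorem~\ref{thm:range}, every channel thus satisfies
\[
  \eta_{f_\alpha}\le2c_\alpha\bigl(1-\sqrt{1-\eta_{\chi^2}}\bigr).
\]
We apply this to $\mathsf E_p\circ K$. By \eqref{eq:erasure},
\[
  \eta_{f_\alpha}(K)\le\frac{2c_\alpha}{p}\Bigl(1-\sqrt{1-p\,\eta_{\chi^2}(K)}\Bigr),
\]
and $p\to0$ gives \eqref{eq:main1}.

\emph{Proof of \eqref{eq:main2}.} Bernoulli's inequality gives $\phi_{\alpha,s}\le\phi_{2,s}$. For $L=L_{x,x'}$, Theorem~\ref{thm:formula} at order two then yields
\[
  \E[1-\phi_{\alpha,s}(L)]\ge\E[1-\phi_{2,s}(L)]
  \ge\bigl(1-\eta_{\chi^2}(K)\bigr)\frac{s}{1+s}.
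\]
Dividing by $1-\phi_{\alpha,s}(1)$ gives $1-T_{\alpha,s}(L)\ge(1-\eta_{\chi^2}(K))/d_\alpha$.

\emph{Optimality.} Fix $s,\ell>0$ with $\ell\ne1$, and let $\tau\to0$ in
\[
  K'=\begin{bmatrix}1-\tau&\tau\\1-\ell\tau&\ell\tau\end{bmatrix},\qquad
  K''=\begin{bmatrix}1-s^2\tau&s^2\tau\\\tau&1-\tau\end{bmatrix}.
\]
In each case, let $L$ be the likelihood ratio of the second row to the first. For $K'$, we have $\eta_{f_\alpha}(K')\ge\E[b_{\alpha,s}(L)]\ge\tau\,b_{\alpha,s}(\ell)$, while \eqref{eq:binarychi} gives $\eta_{\chi^2}(K')=\tau(1-\sqrt\ell)^2+O(\tau^2)$. So $c_\alpha$ is optimal.

For $K''$, the bound $1-\phi_{\alpha,s}(L)\le\min\{sL,1\}$ gives
\[
  1-\eta_{f_\alpha}(K'')\le\frac{(s+s^2)\tau}{1-\phi_{\alpha,s}(1)},
\]
while \eqref{eq:binarychi} gives $1-\eta_{\chi^2}(K'')=(1+s)^2\tau+O(\tau^2)$. So $d_\alpha$ is optimal.

Thus $c_\alpha$ and $d_\alpha$ are the suprema over channels of $\eta_{f_\alpha}/\eta_{\chi^2}$ and of $(1-\eta_{\chi^2})/(1-\eta_{f_\alpha})$. Their monotonicity and their limits now follow from Proposition~\ref{prop:monotone}. The estimates \eqref{eq:numbers} are proved in Appendix~\ref{app:numbers}.
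\end{IEEEproof}

Together with (B), Theorem~\ref{thm:main} proves \eqref{eq:headline} for all $\alpha>1$.

\section{Privacy Amplification Bounds for RLDP}\label{sec:privacy}

Let $W-X-Y$ be a Markov chain in which $W$ is private. The mechanism $P_{X|W}$ satisfies $(\varepsilon,\alpha)$-\emph{R\'enyi-LDP} (RLDP) \cite{Mironov,GKKS,GSOS} if
\[
  \RLDP^{(\alpha)}(P_{X|W})\coloneqq
  \max_{w,w'}D_\alpha(P_{X|W=w}\|P_{X|W=w'})\le\varepsilon.
\]
For a post-processing channel $K=P_{Y|X}$, let
\[
  p(K)\coloneqq\min\bigl\{\tfrac43\eta_{\chi^2}(K),\
  \tfrac14+\tfrac34\eta_{\chi^2}(K)\bigr\}\in[0,1].
\]
By \eqref{eq:headline}, $\eta_{f_\alpha}(K)\le p(K)$ for every $\alpha>1$.

\begin{corollary}\label{cor:rldp}
Let $1<\alpha<\infty$ and $p=p(K)$. Every $(\varepsilon,\alpha)$-RLDP mechanism satisfies
\begin{equation}\label{eq:rldp}
  \RLDP^{(\alpha)}(P_{Y|W})\le
  \frac{\log\bigl(1+p\,(e^{(\alpha-1)\varepsilon}-1)\bigr)}{\alpha-1}.
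\end{equation}
Conversely, fix $K$, $\alpha$ and any $p\ge0$. If \eqref{eq:rldp} holds for all $\varepsilon$ and all $(\varepsilon,\alpha)$-RLDP mechanisms, then $p\ge\eta_{\chi^2}(K)$.
\end{corollary}
\begin{IEEEproof}
The $f_\alpha$-divergence between two rows of $P_{X|W}$ is at most $e^{(\alpha-1)\varepsilon}-1$, and $K$ multiplies it by at most $p(K)$. This gives \eqref{eq:rldp}.

For the converse, fix $P\ll Q$ with $P\ne Q$. Consider the mechanism with the two rows $Q$ and $Q+\tau(P-Q)$. As $\tau\to0$, its RLDP value is $\frac\alpha2\tau^2\chi^2(P\|Q)+o(\tau^2)$. After post-processing, it is $\frac\alpha2\tau^2\chi^2(K\circ P\|K\circ Q)+o(\tau^2)$. The right side of \eqref{eq:rldp} is $p\varepsilon+o(\varepsilon)$, so $\chi^2(K\circ P\|K\circ Q)\le p\,\chi^2(P\|Q)$.
\end{IEEEproof}

The right side of \eqref{eq:rldp} is exactly the guarantee obtained by post-processing with $\mathsf E_p$. This comparison with erasure survives when the mechanism has several dependent outputs. We adapt the coordinate replacement argument that is used for the less noisy order \cite{PW}. A related bound in terms of $\eta_\alpha$ is given in \cite[Thm.~10]{VEG}.

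\begin{corollary}\label{cor:product}
Let $X=(X_1,\dots,X_n)$, and let $Y$ be obtained by passing each $X_i$ independently through a channel $K^{(i)}$. Let $\tilde Y$ be obtained by using $\mathsf E_{p(K^{(i)})}$ in place of each $K^{(i)}$. Then for every mechanism $P_{X|W}$ and all $1<\alpha<\infty$,
\[
  \RLDP^{(\alpha)}(P_{Y|W})\le\RLDP^{(\alpha)}(P_{\tilde Y|W}),
\]
provided that $\RLDP^{(\alpha)}(P_{X|W})$ is finite.
\end{corollary}
\begin{IEEEproof}
For non-negative vectors $\mu\ll\nu$ with total masses $|\mu|$ and $|\nu|$, let $\Sigma(\mu,\nu)=\sum_{x:\nu(x)>0}\mu(x)^\alpha\nu(x)^{1-\alpha}$. If $\eta_{f_\alpha}(K)\le p\le1$, then
\begin{align}
  \Sigma(K\circ\mu,K\circ\nu)
  &\le p\,\Sigma(\mu,\nu)+(1-p)|\mu|^\alpha|\nu|^{1-\alpha}\notag\\
  &=\Sigma(\mathsf E_p\circ\mu,\mathsf E_p\circ\nu).\label{eq:homogeneous}
\end{align}
For probability vectors, this follows from the definition of $\eta_{f_\alpha}$. The general case follows by homogeneity in $\mu$ and in $\nu$.

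Now fix $w,w'$ and $i$, and suppose that all coordinates other than $i$ have been passed through their channels. Apply \eqref{eq:homogeneous} to the slices of the two joint distributions on which these other outputs are fixed, and sum over the slices. This shows that replacing $K^{(i)}$ by $\mathsf E_{p(K^{(i)})}$ cannot decrease the divergence. Doing so for $i=1,\dots,n$ proves the claim.
\end{IEEEproof}

\begin{example}[Binomial noise]
Let $X\in\{0,1\}$, and let $Y$ be the sum of $X$ and $n$ independent fair bits. The two rows have different supports. Hence this channel has no LDP guarantee, and $\eta_\alpha(K)=1$ for all $\alpha>1$. By \eqref{eq:T2},
\[
  1-\eta_{\chi^2}(K)=\inf_{0<t<1}\sum_y\frac{K_0(y)K_1(y)}{(1-t)K_0(y)+tK_1(y)}.
\]
The sum is convex in $t$ and symmetric about $1/2$. At $t=1/2$, it equals $4\E[V(1-V)]=n/(n+1)$, where $V$ is the average of $n+1$ fair bits. Thus, for all $\alpha>1$,
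\[
  \frac1{n+1}\le\eta_{f_\alpha}(K)\le\frac{4}{3(n+1)},
\]
whereas $\eta_{\TV}(K)=2^{-n}\binom{n}{\lfloor n/2\rfloor}\sim\sqrt{2/(\pi n)}$. To certify \eqref{eq:rldp} with a small $p$ at all orders, about $4/(3p)$ noise bits suffice. The bound through $\eta_{\TV}$ requires about $2/(\pi p^2)$.
\end{example}

\begin{example}[Private post-processing]
If $K$ satisfies $\varepsilon_2$-LDP, then $\eta_{\chi^2}(K)\le\tanh^2(\varepsilon_2/2)$ \cite{AZ}. Hence \eqref{eq:rldp} holds at all orders with $p=\frac43\tanh^2(\varepsilon_2/2)$. This is quadratic in small $\varepsilon_2$, while $\eta_{\TV}(K)$ can be as large as $\tanh(\varepsilon_2/2)$.
\end{example}

\begin{example}[Block-diagonal channels]
Let $K=\mathrm{diag}(B_1,\dots,B_m)$ with $m\ge2$. All contraction coefficients of $K$ equal one, but \eqref{eq:homogeneous} can be applied to each block with $p=\max_jp(B_j)$. This gives
\[
  D_{f_\alpha}(K\circ P\|K\circ Q)\le
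  p\,D_{f_\alpha}(P\|Q)+(1-p)\,D_{f_\alpha}(\bar P\|\bar Q),
\]
where $\bar P,\bar Q$ are the distributions of the block index. For the uniform blocks considered in \cite{GSOS}, we have $p=0$ and equality holds.
\end{example}

Corollary~\ref{cor:rldp} needs only one number from the channel and only the RLDP value from the mechanism. The amplification bound in \cite{GSOS} also uses the extreme likelihood ratios of the composed system. It can therefore be stronger for a known mechanism, but an RLDP guarantee of finite order does not by itself control those ratios. We have not treated the restricted input sets of \cite{GSOS}. It would be useful to know which of them admit a comparison with $\chi^2$-contraction that is uniform in the order.

\appendices

\section{Proof of Theorem~\ref{thm:formula}}\label{app:formula}

We begin with an integral representation. It rests on standard closure properties of generalized Stieltjes functions, which we derive from \eqref{eq:beta}.

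\begin{lemma}\label{lem:stieltjes}
For $\alpha\ge2$ and $a\ge0$, there is a non-negative measure $\mu$ on $[0,\infty)$ such that for all $z>0$,
\[
  (1+a/z)^{\alpha-2}=\int(1+uz)^{-\alpha-1}\,\mu(du).
\]
\end{lemma}
\begin{IEEEproof}
For $p>0$, let $\mathcal S_p$ be the class of finite functions on $(0,\infty)$ of the form $\int(1+uz)^{-p}\mu(du)$, with $\mu$ a non-negative measure on $[0,\infty)$. By \eqref{eq:beta},
\[
  (1+uz)^{-p}(1+vz)^{-q}=\E\bigl[(1+(\xi u+(1-\xi)v)z)^{-p-q}\bigr].
\]
So the product of a function in $\mathcal S_p$ and a function in $\mathcal S_q$ lies in $\mathcal S_{p+q}$. The constant $1$ lies in every class, so the classes increase with $p$. This also settles the cases $a=0$ and $\alpha=2$.

Otherwise, let $n=\lfloor\alpha\rfloor-1$ and $\gamma=(\alpha-2)/n\in(0,1)$. With $\xi\sim\mathrm{Beta}(1-\gamma,\gamma)$, identity \eqref{eq:beta} gives $(z+a)^{\gamma-1}z^{-\gamma}=\E[(z+\xi a)^{-1}]$. Multiplying by $z+a$, we obtain
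\[
  (1+a/z)^\gamma=1+\E\Bigl[\frac{1-\xi}{\xi}\Bigl(1+\frac{z}{\xi a}\Bigr)^{-1}\Bigr].
\]
This function lies in $\mathcal S_1$, so its $n$-th power lies in $\mathcal S_n\subseteq\mathcal S_{\alpha+1}$.
\end{IEEEproof}

Let $\eta$ denote the right side of \eqref{eq:formula1}. The pairs \eqref{eq:pair} show that $\eta_{f_\alpha}(K)\ge\eta$. For the reverse inequality, (C) allows us to consider only $P\ne Q$ with $P\ll Q$ and $Q=(1-t)\delta_x+t\delta_{x'}$, where $0<t<1$. Label the points so that $P(x)>Q(x)$. Then
\[
  P=(1-\lambda)Q+\lambda\delta_x\quad\text{for some }\lambda\in(0,1].
\]
For $X\sim Q$ and $Y\sim K\circ Q$, define
\[
  Z_X\coloneqq\frac{\delta_x(X)}{Q(X)},\qquad
  Z_Y\coloneqq\frac{K_x(Y)}{(K\circ Q)(Y)}.
\]
Both have mean one. For a convex $g\in C^2([0,\infty))$ and $Z\in\{Z_X,Z_Y\}$, Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
  J(g,Z)\coloneqq\E[g(Z)]-g(1)=\E\Bigl[\int_1^Z(Z-z)\,g''(z)\,dz\Bigr].
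\end{equation}
The right side is the integral of $g''$ against a non-negative kernel.

For $u\ge0$, let $g_u(z)=z^\alpha(1+uz)^{1-\alpha}$ and $Q_u=(Q+u\delta_x)/(1+u)$. Substituting the definitions gives
\begin{align*}
  J(g_u,Z_X)&=(1+u)^{1-\alpha}D_{f_\alpha}(\delta_x\|Q_u),\\
  J(g_u,Z_Y)&=(1+u)^{1-\alpha}D_{f_\alpha}(K_x\|K\circ Q_u).
\end{align*}
The pair $(\delta_x,Q_u)$ has the form \eqref{eq:pair} with parameter $t/(1+u)$. Hence
\begin{equation}\label{eq:generators}
  J(g_u,Z_Y)\le\eta\,J(g_u,Z_X)\quad\text{for all }u\ge0.
\end{equation}

Next, let $G(z)=(1-\lambda+\lambda z)^\alpha$, so that
\begin{align*}
  J(G,Z_X)&=D_{f_\alpha}(P\|Q),\\
  J(G,Z_Y)&=D_{f_\alpha}(K\circ P\|K\circ Q).
\end{align*}
With $a=(1-\lambda)/\lambda$, we have for $z>0$
\begin{align*}
  g_u''(z)&=\alpha(\alpha-1)\,z^{\alpha-2}(1+uz)^{-\alpha-1},\\
  G''(z)&=\alpha(\alpha-1)\,\lambda^\alpha z^{\alpha-2}(1+a/z)^{\alpha-2}.
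\end{align*}
Lemma~\ref{lem:stieltjes} thus gives $G''=\lambda^\alpha\int g_u''\,\mu(du)$. By \eqref{eq:taylor} and Tonelli's theorem, $J(G,Z)=\lambda^\alpha\int J(g_u,Z)\,\mu(du)$ for both choices of $Z$. Integrating \eqref{eq:generators} against $\lambda^\alpha\mu$ yields
\[
  D_{f_\alpha}(K\circ P\|K\circ Q)\le\eta\,D_{f_\alpha}(P\|Q),
\]
as required. \qed

\section{Proof of the Estimates \eqref{eq:numbers}}\label{app:numbers}

\textbf{The constant $d_\infty$.} The function in \eqref{eq:dinf} exceeds $1.298$ at $s=1.8$, and it tends to $1$ as $s\to0$ and as $s\to\infty$. Its supremum is therefore attained at a stationary point, where $e^s=1+s+s^2$. At such a point, the function equals $1+s/(1+s+s^2)$. This is below $4/3$ unless $s=1$, and $s=1$ is not stationary.

\textbf{The constant $c_\infty$.} Substitute $z=s(1-\ell)<s$. The ratio in \eqref{eq:cinf} becomes
\[
  F(s,z)=\frac{B(z)}{A(s)}\bigl(\sqrt s+\sqrt{s-z}\bigr)^2,
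\]
where
\begin{align*}
  A(s)&=\frac{e^s-1}{s}=\int_0^1e^{st}\,dt,\\
  B(z)&=\frac{e^z-1-z}{z^2}=\int_0^1(1-t)e^{zt}\,dt.
\end{align*}
The lower bound follows from $F(2.4,1.5)=1.3158\ldots$ For the upper bound, we show that $\log F\le2/7$, which suffices because $2/7<0.286<\log(4/3)$. In the first two cases we use $\sqrt u+\sqrt{1+u}\le e^{\sqrt u}$.

\emph{Case $z\le-7$.} Let $v=-z$. Since $vB(-v)\le1$ and $A(s)\ge e^{s/2}$,
\[
  \log F\le2\sqrt{s/v}-s/2\le2/v\le2/7.
\]

\emph{Case $z\ge5$.} Write $s=z(1+u)$ with $u>0$. Since $(e^z-1-z)/(e^s-1)\le e^{z-s}$, we have $F\le e^{-zu}(1+u)e^{2\sqrt u}$. Hence
\[
  \log F\le2\sqrt u-(z-1)u\le1/(z-1)\le1/4.
\]

\emph{Case $-7\le z\le5$.} The integral forms show that $\log A$ and $\log B$ are convex. Choose $\sigma>0$, and let
\[
  n=(\log A)'(\sigma)=\frac1{1-e^{-\sigma}}-\frac1\sigma.
\]
Then $\log A(s)\ge\log A(\sigma)+n(s-\sigma)$ for all $s$. Choose also $m\in(0,n)$, and let $C=1/m+1/(n-m)$. The Cauchy--Schwarz inequality and $u\le e^{u-1}$ give
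\[
  \bigl(\sqrt s+\sqrt{s-z}\bigr)^2\le C\,(ns-mz)\le C\,e^{ns-mz-1}.
\]
Combining the two bounds eliminates $s$, and we obtain $\log F(s,z)\le H(z)$ with
\[
  H(z)\coloneqq\log B(z)-mz+\log C-1+n\sigma-\log A(\sigma).
\]
The function $H$ is convex, so on any interval it is largest at an endpoint. The following six choices cover $[-7,5]$. The values of $H$ are rounded to four decimals.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$[z_0,z_1]$ & $\sigma$ & $m$ & $H(z_0)$ & $H(z_1)$\\
\midrule
$[-7,-2]$ & $1$   & $0.17$ & $0.2482$ & $0.2387$\\
$[-2,0]$  & $1$   & $0.28$ & $0.2703$ & $0.2766$\\
$[0,1]$   & $2$   & $0.36$ & $0.2749$ & $0.2772$\\
$[1,2]$   & $2.4$ & $0.42$ & $0.2807$ & $0.2844$\\
$[2,3]$   & $3$   & $0.49$ & $0.2770$ & $0.2749$\\
$[3,5]$   & $4$   & $0.58$ & $0.2695$ & $0.2687$\\
\bottomrule
\end{tabular}
\end{center}
All twelve values are below $0.285<2/7$. Hence $c_\infty\le e^{2/7}<4/3$. \qed

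\end{document}
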